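# On Quantile Diagnostics and the Convergence of Attractive MCMC Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The diagnostic of Raftery and Lewis (1992) reduces MCMC output to binary series, each recording whether a parameter lies below a chosen quantile. Brooks and Roberts (1999) showed that the resulting two-state chains can converge much faster than the sampler itself.

We show that one quantile per parameter is enough for every *attractive* sampler. This means that the target on $\mathbb R^d$ is multivariate totally positive of order two (MTP₂), and that the sampler and its time reversal can both be implemented by order-preserving updates. Gibbs samplers for MTP₂ targets are of this kind. Let $r(t)$ be the largest stationary lag-$t$ auto- or cross-correlation among the $d$ series, and let their quantile levels lie in $[q,1-q]$. Then the total variation distance to stationarity, averaged over starting points drawn from the target, lies between $q\,r(t)$ and $35d\{r(t)/q\}^{1/5}$. No smoothness, tail or minorisation condition is needed.

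For reversible attractive samplers, the series recover the exact $L^2$ convergence rate $\rho$ in the limit of heavy thinning, and the averaged distance is at most $12d\rho^{t/4}$. We give a companion bound for initial distributions with a monotone density, and show that arbitrary starting points cannot be covered.

**Keywords**: Markov chain Monte Carlo; Convergence Diagnosis; Gibbs Sampler; Total Positivity

## 1 Introduction

Convergence of a Markov chain Monte Carlo (MCMC) sampler is a property of the joint distribution of all its parameters, but it is usually judged from a few scalar traces. The method of Raftery and Lewis (1992) retains only one bit of each trace per iteration. Brooks and Roberts (1999) asked what these bits reveal about the original chain. They found that the burn-in can be seriously underestimated. They also proved that an extreme quantile of the importance weight gives the true rate of the independence sampler, but saw no way to extend this to other samplers.

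Their positive result rests on an ordering of the state space, and this paper follows that lead. We consider positively dependent targets in any dimension, and samplers which respect the coordinatewise order in both directions of time. For these, $d$ binary series control the averaged total variation distance of the whole chain at every lag. The bounds involve only $d$ and the quantile levels. They hold uniformly over discrete, continuous, multimodal, heavy-tailed and nearly degenerate targets.

Monotonicity has long been used to bound convergence times. On a finite space, the bounds of Propp and Wilson (1996) involve the length of the longest ordered sequence of states, which is infinite for continuous parameters. On general spaces, monotone couplings give convergence in Wasserstein or Kolmogorov distance; see Gibbs (2004), Kamihigashi and Stachurski (2024) and Sixta and Rosenthal (2026). The covariance inequality of Newman (1980) likewise concerns weak convergence. The usual route from there to total variation is one-shot coupling (Roberts and Rosenthal, 2002; Madras and Sezer, 2010). This needs a continuity estimate for the transition law, with constants particular to the model. We know of no published multivariate bound which avoids such constants. For recent negative results on diagnostics, see Brown (2026).

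Section 2 describes the method and the class of samplers. Section 3 proves the main result, Section 4 treats the convergence rate and cold starts, and Section 5 gives examples.

## 2 The Original Method

Let $\theta^0,\theta^1,\ldots$ be a stationary Markov chain on $\mathbb R^d$, with kernel $P$ and stationary distribution $\pi$. Choose a threshold $u_i$ for each coordinate, and put

$$Z_i^t=I(\theta_i^t\le u_i),\qquad q_i=\pi(\theta_i\le u_i),\qquad q=\min_i\min(q_i,1-q_i).$$

We assume that $q>0$. Raftery and Lewis thin the series $Z_i$ by a factor $t$ and treat it as a two-state chain. The convergence rate of this *reduced* chain is

$$\rho_i(t)=1-\mathbb P(Z_i^t=1\mid Z_i^0=0)-\mathbb P(Z_i^t=0\mid Z_i^0=1)=\operatorname{Corr}(Z_i^0,Z_i^t).$$

We shall work with

$$r(t)=\max_{i,j}\operatorname{Corr}(Z_i^0,Z_j^t).$$

If $P$ is reversible and $t$ is even, then $P^t$ is positive semi-definite, and the Cauchy–Schwarz inequality gives $r(t)=\max_i\rho_i(t)$.

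Write $\|\cdot\|$ for total variation distance, normalised to be at most one. We compare $r(t)$ with

$$\beta(t)=\int\|P^t(x,\cdot)-\pi\|\,\pi(dx)=\|\mathcal L(\theta^0,\theta^t)-\pi\otimes\pi\|.$$

This measures the error left after a burn-in of length $t$ from a typical starting point.

Order $\mathbb R^d$ coordinatewise, and read "increasing" in the weak sense. The target is MTP₂ if it has a density $\phi$, with respect to a product of $\sigma$-finite measures, such that

$$\phi(x\vee y)\,\phi(x\wedge y)\ge\phi(x)\,\phi(y)\qquad\text{for all }x,y.$$

We use two consequences, for which see Karlin and Rinott (1980).

- **(P1)** Increasing functions have non-negative covariance.
- **(P2)** The conditional distribution given any subset of the coordinates is stochastically increasing in the values of those coordinates.

Conditional distributions are computed from $\phi$, so they are defined and ordered on a set of full measure. Increasing functions defined only on such a set are extended to be increasing everywhere, with infinite values allowed where necessary.

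A kernel $P$ is *monotone* if there is a jointly measurable random increasing map $F$ such that $F(x)\sim P(x,\cdot)$ for $\pi$-almost every $x$. The time reversal $P^*$ is defined by $\pi(dx)P(x,dy)=\pi(dy)P^*(y,dx)$.

**Definition.** A sampler is *attractive* if $\pi$ is MTP₂ and both $P$ and $P^*$ are monotone.

For an MTP₂ target, a single-site Gibbs update is reversible. It is also monotone, as we see by inverting the conditional distribution function and using (P2). Attractive samplers for a given target are closed under composition and mixture. Hence both systematic and random scan Gibbs samplers are attractive.

## 3 A General Result for Attractive Samplers

**Theorem 3.1** *For every attractive sampler on $\mathbb R^d$ and every $t\ge1$,*

$$q\,r(t)\ \le\ \beta(t)\ \le\ 35\,d\,\{r(t)/q\}^{1/5}.$$

The proof has three stages. After standardising the marginals, we show that $r(t)$ controls the covariances between coordinates at times $0$ and $t$. Small covariances then force the forward and backward update maps to be strong contractions outside small sets. Finally, two random vectors which are contractions of each other must be nearly independent.

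### 3.1 Reduction to Scores

Let $p(x)=\frac12e^{-|x|}$ be the Laplace density, with distribution function $\Lambda$. Let $H_i$ be the $i$th marginal distribution function of $\pi$. Give the value $z$ of the $i$th coordinate the *score*

$$\Lambda^{-1}\{(1-V)H_i(z-)+VH_i(z)\},$$

where $V$ is an independent uniform variable. The score is increasing in $z$ and has density $p$ under $\pi$. The increasing function $\xi_i=H_i^{-1}\circ\Lambda$ recovers the original value almost surely.

Fix $t$, and let $X$ and $Y$ be the score vectors of $\theta^0$ and $\theta^t$, formed with independent uniforms. If $\phi_i$ are the marginal densities of $\phi$, the common law $\tilde\pi$ of $X$ and $Y$ has Lebesgue density

$$\phi(\xi(x))\prod_i\frac{p(x_i)}{\phi_i(\xi_i(x_i))}.$$

This is again MTP₂, so (P1) and (P2) hold for $\tilde\pi$.

Composing $\xi$, then $t$ independent updates, then the score map, gives a random increasing map $F$. It is independent of $X$, and $(X,F(X))$ has the law of $(X,Y)$. In the same way $P^*$ gives a random increasing map $F^*$, independent of $Y$, for which $(F^*(Y),Y)$ has the law of $(X,Y)$. Put

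$$\gamma=\sum_{i,j}\operatorname{Cov}(X_i,Y_j).$$

**Lemma 3.2** *Let $a=\min\{1,r(t)/q\}$. Then, for all $i,j,x,y$,*

$$0\le\operatorname{Cov}\{I(X_i\le x),I(Y_j\le y)\}\le a,$$

*and $0\le\gamma\le8d^2a\log^2(e/a)$.*

**Proof**: Let $D(v,w)=\operatorname{Cov}\{I(\Lambda(X_i)\le v),I(\Lambda(Y_j)\le w)\}$. Its derivative in $v$ is

$$\mathbb P\{\Lambda(Y_j)\le w\mid\Lambda(X_i)=v\}-w,$$

which is decreasing in $v$, by the monotonicity of $F$ and (P2). Thus $D$ is concave in $v$. Using $F^*$, it is also concave in $w$. It vanishes on the boundary of the unit square, and so is non-negative.

A concave function $k$ on $[0,1]$ which vanishes at both ends satisfies

$$\min(v,1-v)\,\max k\le k(v).\tag{1}$$

Write $\bar q_i=\min(q_i,1-q_i)$. We have $D(q_i,q_j)=\operatorname{Cov}(Z_i^0,Z_j^t)\le r(t)(\bar q_i\bar q_j)^{1/2}$. Two applications of (1) give $D\le r(t)(\bar q_i\bar q_j)^{-1/2}\le r(t)/q$, which proves the first claim.

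Also $D(\Lambda(x),\Lambda(y))\le e^{-\max(|x|,|y|)}$. Hoeffding's covariance formula therefore gives

$$\operatorname{Cov}(X_i,Y_j)=\iint D(\Lambda(x),\Lambda(y))\,dx\,dy\le\int_0^a4\log^2(1/s)\,ds\le8a\log^2(e/a).\qquad\square$$

### 3.2 Increasing Functions with Small Covariances

In this subsection $f$ is a bounded increasing Borel function on $\mathbb R^d$, and

$$c_i(f)=\operatorname{Cov}\{f(X),X_i\},\qquad c(f)=\sum_ic_i(f).$$

By (P2), the function $G_i(x)=\mathbb E\{f(X)\mid X_i=x\}$ is increasing. For $s>0$, (P2) also shows that

$$\mathbb E\{f(X+se_i)\mid X_i=x\}\le G_i(x+s)$$

for almost every $x$, where $e_i$ is the $i$th unit vector. The reverse inequality holds for negative shifts. Hence

$$\mathbb Ef(X+se_i)\le\mathbb EG_i(X_i+s),\qquad\mathbb Ef(X-se_i)\ge\mathbb EG_i(X_i-s).\tag{2}$$

These inequalities take the place of a smoothness assumption on the target.

For any square-integrable $b(X_i)$,

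$$\operatorname{Cov}\{f(X),b(X_i)\}=\int\operatorname{Cov}\{b(X_i),I(X_i>x)\}\,dG_i(x).$$

The integrand equals $p(x)$ when $b$ is the sign function, and $(1+|x|)p(x)$ when $b$ is the identity. It is at most $(2+|x|)p(x)$ when $b$ is the integer part. Therefore

$$\operatorname{Cov}\{f(X),\operatorname{sgn}X_i\}=\int p\,dG_i\le c_i(f),\qquad\operatorname{Cov}\{f(X),\lfloor X_i\rfloor\}\le2c_i(f).\tag{3}$$

For binary variables, an inequality of the following kind is contained in Duminil-Copin, Raoufi and Tassion (2019).

**Lemma 3.3** *We have $\mathbb E|f(X)-\mathbb Ef(X)|\le7c(f)$.*

**Proof**: Let $f_i=\mathbb E\{f(X)\mid X_1,\ldots,X_i\}$. It suffices to show that $\mathbb E|f_i-f_{i-1}|\le7c_i(f)$. Write $W=(X_1,\ldots,X_{i-1})$ and $f_i=g(W,X_i)$, where $g$ is increasing by (P2). Put $N=\lfloor X_i\rfloor$ and $\bar g=\mathbb E\{f(X)\mid W,N\}$.

Both $f_i$ and $\bar g$ lie between $g(W,X_i-1)$ and $g(W,X_i+1)$. Now apply (2) to $g$, whose conditional mean given $X_i$ is again $G_i$. Since $\int_{x-1}^{x+1}p\le(e-e^{-1})p(x)$, we obtain

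$$\mathbb E\{g(W,X_i+1)-g(W,X_i-1)\}\le\int\mathbb P(|X_i-x|\le1)\,dG_i(x)\le3\operatorname{Cov}\{f(X),\operatorname{sgn}X_i\}.\tag{4}$$

This bounds $\mathbb E|f_i-\bar g|$.

Given $W$, the variable $\bar g$ is increasing in $N$ and has mean $f_{i-1}$. So the event $\{\bar g>f_{i-1}\}$ has the form $\{N\ge k\}$, with $k$ depending on $W$. As $N-I(N\ge k)$ is increasing in $N$,

$$\mathbb E(|\bar g-f_{i-1}|\mid W)=2\operatorname{Cov}\{\bar g,I(N\ge k)\mid W\}\le2\operatorname{Cov}(\bar g,N\mid W)=2\operatorname{Cov}\{f(X),N\mid W\}.$$

By (P1) and (P2), the conditional means of $f(X)$ and $N$ given $W$ have non-negative covariance. Hence

$$\mathbb E|\bar g-f_{i-1}|\le2\operatorname{Cov}\{f(X),N\}.\tag{5}$$

Adding (4) and (5), and using (3), completes the proof. □

From now on $|x|$ is the maximum norm of a vector, and Lipschitz constants refer to this norm. The next lemma is modelled on the maximal function description of Sobolev spaces (Hajłasz, 1996). We have no volume doubling estimate for $\tilde\pi$, so we obtain the maximal inequality from ergodic theory.

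**Lemma 3.4** *For every $\eta>0$, the function $f$ is $\eta$-Lipschitz on a set $A(f)$ with $\tilde\pi\{A(f)^c\}\le17d\,c(f)/\eta$.*

**Proof**: Write $\mathbf 1=(1,\ldots,1)$ and put

$$m(x)=\sup_{0<s\le1/d}\frac{f(x+s\mathbf 1)-f(x)}s,\qquad A(f)=\Big\{x:m(x)\le\eta,\ |f(x)-\tilde\pi f|\le\frac\eta{2d}\Big\}.$$

Take $x,y\in A(f)$, and let $s=|x-y|$. If $s\le1/d$, then $y\le x+s\mathbf 1$ gives $f(y)-f(x)\le\eta s$, and the same holds with $x$ and $y$ exchanged. If $s>1/d$, then $|f(x)-f(y)|\le\eta/d<\eta s$. So $f$ is $\eta$-Lipschitz on $A(f)$.

By Lemma 3.3, the second condition defining $A(f)$ fails with probability at most $14d\,c(f)/\eta$. It remains to prove that

$$\tilde\pi(m>\eta)\le e\,c(f)/\eta.\tag{6}$$

Let $n$ be a power of two and $h=1/(dn)$. Define probability measures

$$\tilde\pi_i(dx)=\frac{p(x_i-h)}{p(x_i)}\,\tilde\pi(dx)\le e^h\,\tilde\pi(dx).$$

The first inequality in (2), which holds for every bounded increasing function, says that $\tilde\pi_i$ stochastically dominates the law of $X+he_i$. Stochastically ordered laws have an ordered coupling (Strassen, 1965). So there is a Markov kernel $R_i$ which moves each $x$ into $\{y:y\ge x+he_i\}$ and satisfies $\tilde\pi R_i=\tilde\pi_i$.

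The kernel $R=R_1\cdots R_d$ moves $x$ into $\{y:y\ge x+h\mathbf 1\}$, and $\tilde\pi R\le e^{1/n}\tilde\pi$. Thus $T=e^{-1/n}R$ is a positive contraction of both $L^1(\tilde\pi)$ and $L^\infty(\tilde\pi)$. For any such operator and any $\varphi\ge0$, Hopf's maximal inequality (Krengel, 1985, Chapter 1) states that

$$\tilde\pi\Big(\sup_{k\ge1}\frac1k\sum_{l=0}^{k-1}T^l\varphi>\lambda\Big)\le\frac{\tilde\pi\varphi}\lambda.$$

Take $\varphi=Rf-f\ge0$. For $1\le k\le n$,

$$f(x+kh\mathbf 1)-f(x)\le R^kf(x)-f(x)=\sum_{l=0}^{k-1}R^l\varphi(x)\le e\sum_{l=0}^{k-1}T^l\varphi(x).$$

It follows that

$$\tilde\pi\Big\{x:\max_{1\le k\le n}\frac{f(x+kh\mathbf 1)-f(x)}{kh}>\eta\Big\}\le\frac{e\,\tilde\pi\varphi}{h\eta}.\tag{7}$$

Since each $R_if-f$ is non-negative,

$$\tilde\pi\varphi=\sum_i\tilde\pi R_1\cdots R_{i-1}(R_if-f)\le e^{1/n}\sum_i(\tilde\pi_if-\tilde\pi f).$$

Let $n\to\infty$. By bounded convergence and (3),

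$$(\tilde\pi_if-\tilde\pi f)/h\to\mathbb E\{f(X)\operatorname{sgn}X_i\}\le c_i(f).$$

The maximum in (7) increases to $m(x)$, because $f$ is increasing and every $s\in(0,1/d]$ can be approached from above by grid points. This proves (6). □

### 3.3 A Criterion for Near Independence

The next lemma assumes nothing about the marginal distributions. It is suggested by the classical expression for the trace of a transfer operator as a sum over fixed points (Ruelle, 1976), together with the fact that a contraction has at most one fixed point.

**Lemma 3.5** *Let $X$ and $Y$ be any random vectors in $\mathbb R^d$, with laws $\mu$ and $\nu$. Suppose that there are a random map $F$ and a random set $A$, jointly measurable and together independent of $X$, such that*

- *$(X,F(X))$ has the law of $(X,Y)$;*
- *$F$ is $\eta$-Lipschitz on $A$;*
- *$\mathbb P(X\notin A)\le\epsilon$.*

*Suppose that $(F^*,A^*)$ has the same properties with $X$ and $Y$ exchanged. Then*

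$$\|\mathcal L(X,Y)-\mu\otimes\nu\|\le2(\epsilon+8d\eta)^{1/2}.$$

**Proof**: We may assume that $\eta\le1/2$, and that $(F,A)$ and $(F^*,A^*)$ are independent. Partition $\mathbb R^d$ by a grid of cubes of side $s$. Call a point *deep* if its distance from the complement of its cube exceeds $4\eta s$. Under a uniformly random translation of the grid, a given point fails to be deep with probability at most $8d\eta$. We may therefore fix a translation for which

$$\mathbb P(X\text{ is not deep})+\mathbb P(Y\text{ is not deep})\le16d\eta.$$

For cubes $B,C$ with $\mu(B)\nu(C)>0$, define random variables with values in $[0,1]$ by

$$\alpha_{BC}=\frac{\mu\{x\in B\cap A:F(x)\text{ is deep in }C\}}{\mu(B)},\qquad\alpha^*_{BC}=\frac{\nu\{y\in C\cap A^*:F^*(y)\text{ is deep in }B\}}{\nu(C)}.$$

We claim that, in every realisation, $\alpha_{BC}\alpha^*_{BC}>0$ for at most one pair $(B,C)$. Suppose that $(B,C)$ and $(B',C')$ are such pairs, and choose points $x,y$ and $x',y'$ from the sets in the corresponding numerators. Let $\ell=\max(|x-x'|,|y-y'|)$. The points $y$ and $F(x)$ share a cube, as do $y'$ and $F(x')$, so $|y-y'|\le2s+\eta\ell$. Similarly $|x-x'|\le2s+\eta\ell$. Hence $\ell\le4s$, and $|F(x)-F(x')|\le4\eta s$. Since $F(x)$ is deep, $C=C'$. By symmetry $B=B'$, which proves the claim.

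Now put

$$J_{BC}=\mathbb P(X\in B,Y\in C),\qquad J'_{BC}=\mu(B)\,\mathbb E\alpha_{BC},\qquad J''_{BC}=\nu(C)\,\mathbb E\alpha^*_{BC},$$

and $M_{BC}=\min(J'_{BC},J''_{BC})$. Both $J'$ and $J''$ are bounded above by $J$. Their two deficits in total mass add up to at most $\delta=2\epsilon+16d\eta$. Therefore $\sum M_{BC}\ge1-\delta$. By the claim and independence,

$$\sum_{B,C}\frac{M_{BC}^2}{\mu(B)\nu(C)}\le\sum_{B,C}\frac{J'_{BC}J''_{BC}}{\mu(B)\nu(C)}=\mathbb E\sum_{B,C}\alpha_{BC}\alpha^*_{BC}\le1.$$

Expanding the square gives

$$\sum_{B,C}\frac{\{M_{BC}-\mu(B)\nu(C)\}^2}{\mu(B)\nu(C)}\le1-2(1-\delta)+1=2\delta.$$

By the Cauchy–Schwarz inequality, the distance between the discretised laws is

$$\sum_{B,C}\{\mu(B)\nu(C)-J_{BC}\}_+\le\sum_{B,C}|\mu(B)\nu(C)-M_{BC}|\le(2\delta)^{1/2}.$$

This bound does not depend on $s$. Letting $s\to0$, it bounds the difference between the integrals of any uniformly continuous $[0,1]$-valued function under $\mathcal L(X,Y)$ and $\mu\otimes\nu$. Such functions determine the total variation distance. □

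### 3.4 Proof of Theorem 3.1

Choose $i,j$ attaining $r(t)$. The probability of $\{Z_i^0=Z_j^t\}$ exceeds its value under independence by $2\operatorname{Cov}(Z_i^0,Z_j^t)$. This is at least $2q(1-q)r(t)\ge q\,r(t)$, which gives the lower bound.

For the upper bound, return to the scores and the map $F$ of Section 3.1. Let $F_j^L$ be the $j$th component of $F$, truncated to $[-L,L]$, and put

$$A=\{x:|F(x)|\le L\}\cap\bigcap_jA(F_j^L).$$

This set is jointly measurable, since the supremum defining $m$ may be taken over a countable set. By Lemma 3.4, $F$ is $\eta$-Lipschitz on $A$, and

$$\mathbb P(X\notin A)\le de^{-L}+\frac{17d}\eta\sum_j\mathbb E\,c(F_j^L).$$

Because $F$ is independent of $X$ and $\mathbb EX=0$, the last sum tends to $\gamma$ as $L\to\infty$. The same argument applies to $F^*$, with the same $\gamma$.

The pair $(\theta^0,\theta^t)$ is recovered from $(X,Y)$ by applying $\xi$ to each vector. Lemma 3.5 therefore gives $\beta(t)\le2(17d\gamma/\eta+8d\eta)^{1/2}$ for every $\eta>0$. Letting $\eta\downarrow\gamma^{1/2}$, we obtain

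$$\beta(t)\le10\,d^{1/2}\gamma^{1/4}.\tag{8}$$

By Lemma 3.2, the right side is at most $17d\,a^{1/4}\log^{1/2}(e/a)$. Since $a^{1/20}\log^{1/2}(e/a)\le2.02$ on $(0,1]$, this is at most $35d\,a^{1/5}$. □

Thus $r(t)\le\epsilon/q$ is necessary for $\beta(t)\le\epsilon$, and $r(t)\le q\{\epsilon/(35d)\}^5$ is sufficient. Neither statement requires geometric convergence. In particular, if the $d$ binary series decorrelate at all, then an attractive sampler converges in total variation from almost every starting point.

## 4 The Convergence Rate and Cold Starts

For a reversible sampler, let $\rho$ be the norm of $P$ on the functions of mean zero in $L^2(\pi)$.

**Theorem 4.1** *For every reversible attractive sampler:*

*(a) $\beta(t)\le12\,d\,\rho^{t/4}$ for all $t\ge1$;*

*(b) $\max_i\rho_i(t)^{1/t}$ increases to $\rho$ as $t\to\infty$ through even values.*

**Proof**: (a) Let $S(\theta^0)=\mathbb E(\sum_iX_i\mid\theta^0)$, which has variance at most $2d^2$. Then $\gamma=\operatorname{Cov}\{S(\theta^0),S(\theta^t)\}\le2d^2\rho^t$, and (8) applies.

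(b) The number $\rho_i(t)$ is the $t$th moment of a spectral probability measure on $[-\rho,\rho]$. Hence the sequence increases to some $\rho_0\le\rho$.

For $z\in\mathbb R^d$, let $f(\theta)=\prod_iI(\theta_i>z_i)$ and $g(\theta)=\sum_iI(\theta_i>z_i)$. Both $f$ and $g-f$ are increasing, and $P^t$ preserves increasing functions. By (P1) and Lemma 3.2,

$$0\le\operatorname{Cov}_\pi(f,P^tf)\le\operatorname{Cov}_\pi(g,P^tg)\le d^2r(t)/q.$$

So the spectral measure of $f-\pi f$ is supported on $[-\rho_0,\rho_0]$. These functions span a dense subspace of the functions of mean zero, and hence $\rho\le\rho_0$. □

Part (a) says that, when $0<\rho<1$, a burn-in of

$$t\ge\frac{4\log(12d/\epsilon)}{\log(1/\rho)}\tag{9}$$

ensures $\beta(t)\le\epsilon$, whatever the MTP₂ target. Part (b) is a counterpart of the theorem of Brooks and Roberts, with heavy thinning in place of an extreme quantile. Its proof uses the comparison argument of Newman (1980). For finite Ising models it is closely related to the increasing second eigenfunction of Nacu (2003).

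We can also start far from stationarity, provided that the initial distribution is ordered relative to $\pi$. Examples are $\pi$ conditioned on any increasing event of positive probability, however small, and the top state of a finite lattice. The starts $Z_i^0=0$ and $Z_i^0=1$ used by Raftery and Lewis are included. The preservation of monotone densities used below is familiar from Peres and Winkler (2013).

**Theorem 4.2** *Let an attractive sampler start from a distribution $\mu$ whose density with respect to $\pi$ is increasing or decreasing. Put $\Delta=\max_i|\mu P^t(\theta_i\le u_i)-q_i|$ and $a=\min(1,\Delta/q)$. Then*

$$\Delta\le\|\mu P^t-\pi\|\le8\,d\,a\log(e/a).$$

**Proof**: The lower bound is immediate. The density of $\mu P^t$ is $(P^*)^t(d\mu/d\pi)$, which is monotone. Write it as a function $f$ of the scores, so that $\|\mu P^t-\pi\|=\frac12\mathbb E|f(X)-1|$. Changing the signs of all scores if necessary, we take $f$ to be increasing. We may assume that $a>0$, since the argument applies to any larger value of $a$ in $(0,1]$.

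By (P2), $\operatorname{Cov}\{f(X),I(\Lambda(X_i)>v)\}$ is concave in $v$. So (1) gives

$$0\le\operatorname{Cov}\{f(X),I(X_i>x)\}\le a,\qquad\mathbb E\{f(X);|X_i|\ge L\}\le e^{-L}+a$$

for all $x$ and all $L\ge0$. By (P1), both bounds persist when $f$ is truncated from above. It therefore suffices to bound $\mathbb E|f(X)-\mathbb Ef(X)|$ for bounded increasing $f\ge0$ satisfying them.

Repeat the proof of Lemma 3.3 with $L=\lceil\log(1/a)\rceil$ and $N=\sum_{k=-L}^LI(X_i\ge k)$. By (4), the bounded cells contribute at most $6a$ to $\mathbb E|f_i-\bar g|$. The two unbounded cells contribute at most $2\mathbb E\{f(X);|X_i|\ge L\}\le4a$. By (5), $\mathbb E|\bar g-f_{i-1}|\le2(2L+1)a$. The total is at most $16a\log(e/a)$, and we sum over $i$. □

## 5 Examples

### 5.1 Pairwise Difference Models

Consider any proper posterior of the form

$$\phi(\theta)\propto\prod_i\ell_i(\theta_i)\,\exp\Big\{-\sum_{i<j}V_{ij}(\theta_i-\theta_j)\Big\},$$

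with convex $V_{ij}$ and arbitrary non-negative $\ell_i$. Every factor is MTP₂, so the Gibbs sampler is attractive. With variance parameters held fixed, this covers intrinsic autoregressions, centred normal hierarchies and Gaussian random walk state space models, with any likelihood that factorises over the parameters. It also covers total variation priors and ferromagnetic Ising models.

The likelihood may create many modes, and the $V_{ij}$ may concentrate the target arbitrarily close to a subspace. Either can make the sampler very slow, but neither changes the constants in our bounds.

### 5.2 The Independence Sampler

Let $d=1$, and let the ratio $w$ of target to proposal density be decreasing, as in the gamma example of Brooks and Roberts. Use a common proposal $y$ and a common acceptance variable for all states. If $x\le x'$ and $x$ accepts, then so does $x'$. If $x$ rejects, then $w(y)<w(x)$, so $y>x$. The update is therefore increasing, as noted by Corcoran and Tweedie (2002), and the sampler is attractive.

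Without thinning, Brooks and Roberts found that the reduced rate approaches $\rho$ as the quantile moves to the lower end of the state space, and that upper quantiles perform badly. By Theorem 4.1(b), thinning removes this defect in the limit at every fixed quantile.

### 5.3 The Role of the Dimension

Let $\pi$ be a product of continuous distributions. At each step, independently retain each coordinate with probability $\rho$, and otherwise redraw it. This sampler is reversible and attractive, with

$$r(t)=\rho^t,\qquad\beta(t)=1-(1-\rho^t)^d.$$

For $\epsilon\le1/2$, the condition $\beta(t)\le\epsilon$ requires $r(t)\le2\epsilon/d$, that is, $t\ge\log\{d/(2\epsilon)\}/\log(1/\rho)$. Thus the tolerance must depend polynomially on $d$, and (9) is optimal up to a factor which tends to four as $d/\epsilon\to\infty$.

### 5.4 The Need for the Assumptions

*The reversal must be monotone.* Let $\theta^{t+1}=(\theta^t+B_t)/2$, where the $B_t$ are independent fair bits. This sampler is monotone, with a uniform target. Its median series is independent, so $r(t)=0$. Yet $P^t(x,\cdot)$ is discrete, so $\beta(t)=1$.

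*Some positive dependence in the target is needed.* Let $\theta=(z,-z)$ with $z$ standard normal, and let the sampler multiply $\theta$ by a random sign. It is reversible. It is also monotone, because no two points of the support are comparable. Again $r(t)=0$ at the medians, while $\beta(t)=1$.

*Exceptional starting points can exist.* Let $\pi$ be uniform on $(0,1)$. Take an increasing function $g$ with mean zero, with $|g|\le1/2$, and with a jump at every rational. For irrational $x$, let $P(x,dy)=\{1+g(x)g(y)\}\,dy$.

At a rational $x$, the left and right limits of these laws have continuous distribution functions which are strictly separated on $(0,1)$. Let $P(x,\cdot)$ be a law on the rationals whose distribution function lies between them. The resulting sampler is reversible and monotone at every point, with $\rho=\int g^2\le1/4$. From a rational start it remains on the rationals, and so stays at total variation distance one from $\pi$.

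## 6 Discussion

Brooks and Roberts explained the weakness of the reduced chain through Cheeger's inequality. The true rate depends on all partitions of the state space, whereas a quantile examines only one. For attractive samplers, $d$ partitions chosen in advance are enough, provided that they are examined at the lag of interest and not extrapolated from lag one. Our bounds are strongest at the median, which supports their advice against the routine use of the level $0.025$.

The results have limitations. They concern exact correlations and probabilities, and we have not studied the error in estimating these from a finite run. The numerical tolerances are conservative, and we do not claim that the exponents $1/5$ and $1/4$ are sharp. Unknown variance parameters will often destroy total positivity, and Metropolis updates are often not monotone. Outside the attractive class, the examples of Section 5.4 show that the original warning still applies.
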